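\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\begin{document}
\title{The Per-Request Capacity of Online $T$-Private\\ Information Retrieval with Private Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an online version of $T$-private information retrieval with private side information. A user who holds $M$ of $K$ independent messages requests further messages, one at a time, from $N$ replicated databases and keeps everything it downloads. Each request is served before the next is known. The side information and all requests must be jointly private against any $T<N$ colluding databases. Chen, Wang and Jafar showed that, for long messages, a single request costs $1+\frac TN+\cdots+(\frac TN)^{K-M-1}$ downloaded bits per desired bit. We show that if the earlier requests are served optimally, then the optimal cost of the $t$-th request is $\Pr(\bm B\ge t)/(1-\frac TN)$, where $\bm B$ is binomial with parameters $K-M$ and $1-\frac TN$. For $t\ge2$ this is strictly below the single-request optimum with $M+t-1$ side information messages, and the $K-M$ costs add up to exactly $K-M$. The same scheme minimizes the expected total download for a class of distributions of the number of requests. In particular, if each request is followed by another with probability $\lambda$ until no message is left, then the minimum is $1+\tilde\rho+\cdots+\tilde\rho^{\,K-M-1}$ message lengths, where $\tilde\rho=\lambda+(1-\lambda)\frac TN$. The converse covers nonlinear and multi-round schemes.
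\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{Chor} allows a user to obtain one of $K$ messages from $N$ databases without disclosing which one. Its capacity is the largest number of desired bits per downloaded bit, in the limit of long messages. Following \cite{CWJ}, we state the known results in terms of
\[
\Psi(a,k)=\left(1+a+\cdots+a^{k-1}\right)^{-1}.
\]
Sun and Jafar proved that the capacity is $\Psi(1/N,K)$ for replicated databases that do not collude \cite{SJ_PIR}, and $\Psi(T/N,K)$ when any $T$ of them may collude (TPIR) \cite{SJ_TPIR}. Several rounds of communication do not increase it \cite{SJ_Multiround}.

Kadhe et al.\ \cite{Kadhe} introduced PIR with private side information (PIR-PSI), where the user already holds $M$ messages and must hide their indices together with the desired index. They solved the single-database case. Chen, Wang and Jafar \cite[Theorem 1]{CWJ} solved the general case with collusion (TPIR-PSI), whose capacity is
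\begin{equation}\label{eq:cwj}
\Psi(T/N,K-M).
\end{equation}
Later work has considered side information that is partly known to the databases \cite{WBU}, fractional \cite{WU}, coded \cite{Kazemi_coded} or noisy \cite{ZC}, as well as short messages \cite{EH} and imperfect privacy \cite{HB}. Each of these works treats a single retrieval. Several desired messages are allowed in \cite{BU,SSM,IH}, but they are all known when the queries are formed.

A natural way to acquire side information that the databases cannot identify is to retrieve it privately. After $t-1$ private retrievals the user holds $M+t-1$ messages, and \eqref{eq:cwj} offers the rate $\Psi(T/N,K-M-t+1)$ for the next one. However, this user has also paid for combinations of messages that it did not want at the time. Kazemi et al.\ \cite{Kazemi_online} proposed reusing such data in an \emph{online} model, in which requests arrive one by one, and found the capacity of each successive request. Their result concerns a single database and scalar-linear schemes, and it does not require private side information. We are not aware of a corresponding result for several databases. This is the problem addressed here.

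Our first contribution is the per-request capacity of online TPIR-PSI for all $M<K$ and $T<N$. If the earlier requests are served at capacity, then the capacity of the $t$-th request is $(1-T/N)/\Pr(\bm B\ge t)$, where $\bm B$ is binomial with parameters $K-M$ and $1-T/N$. For $t=1$ this is \eqref{eq:cwj}. For every later request it is strictly larger than the rate offered by \eqref{eq:cwj}. If the user goes on to request all $K-M$ messages, its total download is no larger than it would be without privacy.

Our second contribution concerns a user who may pay more for early requests in order to save on later ones. Let the number of requests be random. We show that such an investment never reduces the expected download if, on $\{1,\dots,K-M-1\}$, no value is more than $N/T$ times as likely as a smaller value. For example, if each request is followed by another with probability $\lambda$, then the capacity is
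\[
\frac{\Psi\big(\lambda+(1-\lambda)T/N,\;K-M\big)}{\Psi(\lambda,K-M)},
\]
and \eqref{eq:cwj} is the case $\lambda=0$. An example shows that some condition on the distribution is needed.

The scheme draws on three earlier ideas: the layer sizes and the MDS coding of interference in \cite{SJ_TPIR}, the common symbol indices and alternating signs used for non-colluding databases in \cite{SJ_PC}, and the removal of redundant answer symbols in \cite{CWJ}. The new step is to store each message as a tensor and to serve each request along a different axis. This makes successive answers linearly dependent to exactly the required extent, which we prove with Koszul complexes. The converse extends the recursions of \cite{SJ_TPIR,SJ_Multiround,CWJ} to two indices. Its new ingredient is a monotonicity property of the information that the user has received but a colluding set has not sent.

Section \ref{sec:problem} defines the model and Section \ref{sec:results} states the two theorems. Their proofs occupy Sections \ref{sec:proof1} and \ref{sec:proof2}. Section \ref{sec:conclusion} lists the questions that remain.

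{\it Notation:} Random variables are bold. We write $[z]=\{1,\dots,z\}$, $\bm W_{\cJ}=(\bm W_k)_{k\in\cJ}$ and $\overline{\cJ}=[K]\setminus\cJ$. The letter $\cT$ always denotes a $T$-element subset of $[N]$, and $\avg_\cT$ is the average over all such subsets. The field with $q$ elements is $\F_q$. Throughout,
\[
m=K-M,\qquad \rho=T/N.
\]

\section{Problem Statements}\label{sec:problem}
\subsection{Online TPIR-PSI}
Let $0\le M<K$ and $1\le T<N$.\footnote{The case $T=N$ is degenerate. By \eqref{eq:cwj} the first request already costs $K-M$ message lengths, and $K-M$ parities of an MDS code then give the user every message.} Each of $N$ databases stores the independent messages $\bm W_1,\dots,\bm W_K$, each uniform on $\{0,1\}^L$. The user initially holds $\bm W_{\bm S}$, where $\bm S$ is a uniform $M$-element subset of $[K]$. Its requests $\bm\Theta_1,\dots,\bm\Theta_m$ are a uniform ordering of $[K]\setminus\bm S$. Let $\bm\Pi=(\bm S,\bm\Theta_1,\dots,\bm\Theta_m)$, and let $\bm U$ be the user's private randomness. The variables $\bm\Pi$, $\bm U$ and $\bm W_{[K]}$ are independent.

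The user learns $\bm\Theta_t$ at the start of \emph{session} $t$. A session consists of a finite number of rounds. In each round the user sends a query to each database and receives an answer.
\begin{itemize}
\item A query in session $t$ is a function of $\bm S$, $\bm W_{\bm S}$, $\bm\Theta_1,\dots,\bm\Theta_t$, $\bm U$ and all answers received so far. It specifies the number of bits in the answer, which may be zero.
\item An answer is a function of the messages and of the queries that the database has received so far.
\end{itemize}
Let $\bm Y_t$ consist of $\bm U$ and all answers in sessions $1,\dots,t$. Let $\bm V_{t,\cT}$ consist of the queries and answers of the databases in $\cT$ in these sessions. Thus $\bm Y_0=\bm U$ and $\bm V_{0,\cT}$ is empty.

At the end of session $t$ the user must decode $\bm W_{\bm\Theta_t}$, with an error probability that vanishes as $L\to\infty$. By Fano's inequality this implies
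\begin{equation}\label{eq:correct}
\mbox{[Correctness]}\qquad H(\bm W_{\bm\Theta_t}\mid\bm Y_t,\bm W_{\bm S},\bm\Pi)\le\varepsilon L\quad\mbox{for all }t\in[m],
\end{equation}
where $\varepsilon\to0$ as $L\to\infty$. Colluding databases may pool their records from all sessions, so we require
\begin{equation}\label{eq:privacy}
\mbox{[User privacy]}\qquad I(\bm\Pi;\bm V_{m,\cT},\bm W_{[K]})=0\quad\mbox{for all }\cT.
\end{equation}

Let $D_t$ be the expected number of bits downloaded in session $t$. A cost vector $(\Delta_1,\dots,\Delta_m)$ is \emph{achievable} if some sequence of correct and private schemes with $L\to\infty$ has $\limsup D_t/L\le\Delta_t$ for every $t$. For $t=1,\dots,m$ in turn, let $\Delta_t^*$ be the infimum of $\Delta_t$ over the achievable vectors that have $\Delta_s=\Delta_s^*$ for all $s<t$. The \emph{capacity of the $t$-th request} is $C_t=1/\Delta_t^*$. It can exceed one, because earlier downloads carry information about the message now desired.

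\subsection{Online TPIR-PSI with a Random Number of Requests}
Suppose now that the user stops after $\bm\tau\in[m]$ sessions, where $\bm\tau$ is independent of $(\bm\Pi,\bm U,\bm W_{[K]})$. The distribution $p_t=\Pr(\bm\tau=t)$ is public. Nobody knows $\bm\tau$ in advance, and it need not be hidden afterwards. A scheme is therefore an $m$-session scheme as above, interrupted after session $\bm\tau$. Sessions that occur with probability zero impose no restriction, since the scheme may download everything in them. The capacity is the largest ratio of expected desired bits to expected downloaded bits,
\begin{equation}\label{eq:Cp}
C(p)=\sup\frac{\E[\bm\tau]}{\sum_{t=1}^m p_t\,(\Delta_1+\cdots+\Delta_t)},
\end{equation}
where the supremum is over achievable cost vectors. For $p_1=1$ this is the problem of \cite{CWJ}, with several rounds allowed.

\section{Main Results}\label{sec:results}
Let $\bm B$ be the number of successes in $m$ independent trials with success probability $1-\rho$, and define
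\begin{equation}\label{eq:d}
d_t=\frac{\Pr(\bm B\ge t)}{1-\rho}=\sum_{i=t}^{K-M}\binom{K-M}{i}\left(1-\frac TN\right)^{i-1}\left(\frac TN\right)^{K-M-i}.
\end{equation}

\begin{theorem}\label{thm:1}
For online TPIR-PSI with $0\le M<K$ and $1\le T<N$, the cost vector $(d_1,\dots,d_m)$ is achieved by a linear, zero-error scheme with one round per session. Every achievable cost vector satisfies
\begin{equation}\label{eq:prefix}
\sum_{s=1}^t(t-s+1)\,(\Delta_s-d_s)\ge0\qquad\mbox{for all }t\in[m].
\end{equation}
Consequently, the capacity of the $t$-th request is
\begin{equation}
C_t=\frac1{d_t}=\frac{1-T/N}{\Pr(\bm B\ge t)}.
\end{equation}
\end{theorem}

We add four comments on Theorem \ref{thm:1}.
\begin{enumerate}
\item Since $d_1=(1-\rho^m)/(1-\rho)$, the case $t=1$ is \eqref{eq:cwj}. It now holds for multi-round schemes as well, an extension that \cite{CWJ} left for future work.

\item For $t\ge2$, the capacity $C_t$ strictly exceeds $\Psi(\rho,m-t+1)$, the capacity of TPIR-PSI with $M+t-1$ side information messages. Indeed, the event $\bm B\ge t$ is strictly contained in the event that one of the first $m-t+1$ trials succeeds. For $K-M=4$, $N=2$ and $T=1$ the costs are as follows.
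\[
\begin{array}{|l|cccc|c|}\hline
\mbox{Request}&1&2&3&4&\mbox{Total}\\\hline
\mbox{Repeated use of \eqref{eq:cwj}}&15/8&14/8&12/8&1&49/8\\
\mbox{Theorem \ref{thm:1}}&15/8&11/8&5/8&1/8&4\\\hline
\end{array}
\]

\item We have $d_1+\cdots+d_m=\E[\bm B]/(1-\rho)=m$. Thus the whole overhead of the early requests is eventually recovered. For fixed $\rho$ and large $m$, repeated use of \eqref{eq:cwj} costs $m/(1-\rho)-O(1)$ instead.

\item The gain requires the user to store its downloads. The scheme also uses long messages, with $N^{K(K-M)}$ symbols from a large field. We have not tried to reduce this size.
\end{enumerate}

The same scheme is optimal for the expected total download, under a condition on the number of requests.

\begin{theorem}\label{thm:2}
Let $0\le M<K$ and $1\le T<N$. Suppose that
\begin{equation}\label{eq:cond}
p_t\le\frac NT\,p_s\qquad\mbox{whenever }1\le s<t<K-M.
\end{equation}
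Then, with $\bm B$ independent of $\bm\tau$,
\begin{equation}\label{eq:cap}
C(p)=\left(1-\frac TN\right)\frac{\E[\bm\tau]}{\E[\min(\bm\tau,\bm B)]}.
\end{equation}
In particular, if $\Pr(\bm\tau\ge t)=\lambda^{t-1}$ for all $t\in[K-M]$, where $0\le\lambda\le1$ and $0^0=1$, then
\begin{equation}\label{eq:geo}
C(p)=\frac{\Psi\big(\lambda+(1-\lambda)T/N,\;K-M\big)}{\Psi(\lambda,K-M)}.
\end{equation}
\end{theorem}

Two comments clarify the scope of Theorem \ref{thm:2}.
\begin{enumerate}
\item Condition \eqref{eq:cond} holds for every nonincreasing distribution and places no restriction on $p_{K-M}$. The optimal scheme does not depend on $p$. As in \eqref{eq:cwj}, the capacity depends on $K$ and $M$ only through $K-M$.

\item The condition cannot simply be dropped. Take $(K,M,N,T)=(3,0,2,1)$ and $\bm\tau=2$, for which \eqref{eq:cap} would give $8/11$. Split each message into six symbols and permute them privately, uniformly and independently for each message. Write $a_i$ for the symbols of the first requested message and $b_i,c_i$ for the others. Download
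\[
\begin{array}{|c|c|c|}\hline
\mbox{Session}&\mbox{DB}_1&\mbox{DB}_2\\\hline
1&a_1,a_2,b_1,b_2,c_1,c_2&a_3,a_4,b_3,b_4,c_3,c_4\\
&a_5+b_3+c_3&a_6+b_1+c_1\\\hline
2&a_6+b_5+c_4&a_5+b_6+c_2\\\hline
\end{array}
\]
if $b$ is requested second, and exchange $b$ and $c$ in session 2 otherwise. Each database sees four distinct, uniformly chosen symbols of each message in a fixed pattern, so the scheme is private. Its rate is $12/16>8/11$. We do not determine $C(p)$ for distributions that violate \eqref{eq:cond}.
\end{enumerate}

\section{Proof of Theorem \ref{thm:1}}\label{sec:proof1}
Both parts of the proof use the following function. In a sequence of independent trials with success probability $1-\rho$, let $\bm F_t$ be the number of failures before the $t$-th success, with $\bm F_0=0$. Put
\[
g_t(j)=\E[\min(j,\bm F_t)].
\]
Then $g_0(j)=g_t(0)=0$. Conditioning on the first trial gives
\begin{equation}\label{eq:grec}
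g_t(j)=\rho+\rho\,g_t(j-1)+(1-\rho)\,g_{t-1}(j),\qquad t,j\ge1.
\end{equation}
For $j=m-t+1$ we have $1+g_t(j-1)-g_t(j)=\Pr(\bm F_t<j)=\Pr(\bm B\ge t)$. Together with \eqref{eq:grec}, this yields
\begin{equation}\label{eq:dg}
d_t=1+g_t(j-1)-g_{t-1}(j)=\frac{g_t(j)-g_{t-1}(j)}{\rho},\qquad j=m-t+1.
\end{equation}
The first expression telescopes, so
\begin{equation}\label{eq:dsum}
d_1+\cdots+d_t=t+g_t(m-t).
\end{equation}

\subsection{Achievability}
In each session a database computes a \emph{raw answer} that would suffice for a user who knows nothing. It then sends only as many linear combinations of the raw answer as the user lacks. A small example shows how the savings arise.

\subsubsection{Example with $(K,M,N,T)=(3,0,2,1)$}
Here $(d_1,d_2,d_3)=(7/4,1,1/4)$. First let each message have eight symbols. Multiply all three by the \emph{same} private, uniformly chosen invertible matrix, and call the results $a,b,c$. The following downloads, patterned on \cite{SJ_PC}, deliver $a$.
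\[
\begin{array}{|c|c|}\hline
\mbox{DB}_1&\mbox{DB}_2\\\hline
a_1,b_1,c_1&a_2,b_2,c_2\\
a_3-b_2&a_5-b_1\\
a_4-c_2&a_6-c_1\\
b_4-c_3&b_6-c_5\\
a_7-b_6+c_5&a_8-b_4+c_3\\\hline
\end{array}
\]
They also leave the user with the six symbols $b_1,\ c_1,\ b_2,\ c_2,\ b_4-c_3,\ b_6-c_5$.

Now let each message be an $8\times8$ array. Session 1 applies this retrieval to every column, at a cost of $112=\frac74\cdot64$ symbols. Session 2 applies the corresponding retrieval of $b$ to every row, with a new random matrix. Use the coordinates defined by the two matrices. After subtracting $a$ and renumbering the columns, the raw answer of either database in session 2 amounts to the $48$ symbols
\[
b_{i1},\quad c_{i1},\quad b_{i2},\quad c_{i2},\quad b_{i4}-c_{i3},\quad b_{i6}-c_{i5},\qquad i\in[8].
\]
From session 1 the user knows six combinations in each of columns 1 and 2, and it knows the four differences with $i\in\{1,2\}$. Each database therefore needs to send only $48-12-4=32$ combinations, and the session costs $64$ symbols. Once $b$ is decoded, four rows and four columns of $c$ are known. Session 3 costs the remaining $16$ symbols.

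\subsubsection{Arbitrary $(K,M,N,T)$}
{\bf The basic retrieval.} Let
\[
\ell=N^K,\qquad \mu_b=(N-T)^bT^{K-1-b}\quad(0\le b\le K-1),
\]
and let $q_0\ge2N^K$ be a power of two. For $k\in\cB\subseteq[K]$, put $\sgn(k,\cB)=(-1)^{|\{i\in\cB:\,i<k\}|}$. The query to database $n$ consists of a $\mu_{|\cA|}\times\ell$ matrix $Q_{n,\cA}$ over $\F_{q_0}$ for each proper subset $\cA$ of $[K]$. Given vectors $w_1,\dots,w_K$ of length $\ell$ over an extension of $\F_{q_0}$, the database computes
\begin{equation}\label{eq:raw}
X_{n,\cB}=\sum_{k\in\cB}\sgn(k,\cB)\,Q_{n,\cB\setminus\{k\}}\,w_k,\qquad\emptyset\ne\cB\subseteq[K].
\end{equation}

\begin{lemma}\label{lem:basic}
For every $\theta\in[K]$ there is a distribution of the queries with the following properties.
\begin{enumerate}
\item[(a)] The user can recover $w_\theta$ from the vectors \eqref{eq:raw} of all $N$ databases.
\item[(b)] For every $\cT$, stacking all $Q_{n,\cA}$ with $n\in\cT$ gives a matrix that is uniform among the matrices of its size with linearly independent rows.
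\end{enumerate}
\end{lemma}

\begin{proof}
Choose a uniform invertible $\ell\times\ell$ matrix $\bm\Gamma$. Since $N\sum_b\binom{K-1}{b}\mu_b=\ell$, its rows can be divided into the blocks $Q_{n,\cA}$ with $n\in[N]$ and $\theta\notin\cA$. For such $\cA$, let $Q_\cA$ be the stack of $Q_{1,\cA},\dots,Q_{N,\cA}$.

For $0\le b\le K-2$, fix a systematic MDS code of dimension $N\mu_b$ and length $N\mu_b+N\mu_{b+1}\le q_0$. Divide the parity rows of its generator matrix into $N$ blocks $\Phi_{1,b},\dots,\Phi_{N,b}$, each of size $\mu_{b+1}\times N\mu_b$. Write $s_\cA=\sgn(\theta,\cA\cup\{\theta\})$, and complete the queries by
\[
Q_{n,\cA\cup\{\theta\}}=s_\cA\,\Phi_{n,|\cA|}\,Q_\cA,\qquad\cA\subsetneq[K]\setminus\{\theta\}.
\]

(a) We have $X_{n,\{\theta\}}=Q_{n,\emptyset}w_\theta$. Let $\cA\subseteq[K]\setminus\{\theta\}$ be nonempty, and let $X_\cA$ be the stack of $X_{1,\cA},\dots,X_{N,\cA}$. For $k\in\cA$ the signs satisfy $\sgn(k,\cA\cup\{\theta\})\,s_{\cA\setminus\{k\}}=-s_\cA\sgn(k,\cA)$. Hence
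\[
X_{n,\cA\cup\{\theta\}}=s_\cA\left(Q_{n,\cA}\,w_\theta-\Phi_{n,|\cA|-1}\,X_\cA\right).
\]
The user thus obtains $Q_{n,\cA}w_\theta$ for all $n$ and all $\cA\not\ni\theta$. These vectors make up $\bm\Gamma w_\theta$.

(b) Let $\cA\subsetneq[K]\setminus\{\theta\}$ have size $b$. The blocks $Q_{n,\cA}$ and $Q_{n,\cA\cup\{\theta\}}$ with $n\in\cT$ have $T(\mu_b+\mu_{b+1})=N\mu_b$ rows in all. By the MDS property, they form an invertible matrix times $Q_\cA$. For $\cA=[K]\setminus\{\theta\}$, the databases in $\cT$ receive distinct rows of $Q_\cA$. Different sets $\cA$ use disjoint rows of $\bm\Gamma$. The whole stack is therefore a fixed matrix with independent rows, multiplied by $\bm\Gamma$, and such a product is uniform.
\end{proof}

{\bf Scheme description.} Let $\F_q$ be an extension of $\F_{q_0}$, to be chosen below. Each message is an $\ell\times\cdots\times\ell$ array over $\F_q$ with $m$ axes, so $L=\ell^m\log_2q$. In session $t$ the user draws the queries of Lemma \ref{lem:basic} for $\theta=\bm\Theta_t$, with fresh randomness. Each database applies \eqref{eq:raw} along axis $t$, once for each of the $\ell^{m-1}$ values of the other indices. The result is its raw answer. The next lemma, proved in Section \ref{sec:rank}, says how much of the raw answer is new.

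\begin{lemma}\label{lem:rank}
Fix a realization of the queries, a set $\cJ\subseteq[K]$ of size $j\ge1$, a set $\cT$, a database $n\in\cT$ and a session $t\in[m]$. Regard raw answers as linear forms in $W_\cJ$ by setting the other messages to zero. Modulo the raw answers of $\cT$ in sessions $1,\dots,t-1$, the raw answer of database $n$ in session $t$ has rank
\[
\ell^m\,\frac{g_t(j)-g_{t-1}(j)}{T}.
\]
\end{lemma}

Suppose that, before session $t$, the user has recovered all earlier raw answers and requested messages. Apply Lemma \ref{lem:rank} with any $\cT\ni n$ and with $\cJ=[K]\setminus(\bm S\cup\{\bm\Theta_1,\dots,\bm\Theta_{t-1}\})$, which has size $m-t+1$. By \eqref{eq:dg}, the user can place the new raw answer of database $n$ in a known coset of a subspace of dimension
\[
r_t=\ell^m d_t/N.
\]
This subspace depends only on $t$, $\cJ$, $\cT$, $n$ and the queries. The queries have entries in $\F_{q_0}$, so the number of possible subspaces has a bound that does not depend on $q$. Choose $q$ larger than this bound.

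Then a single matrix $P_t$ with $r_t$ rows is injective on all the subspaces that can occur in session $t$. To see this, build its kernel one vector at a time. While the kernel has codimension greater than $r_t$, its sum with each of the subspaces is proper. Fewer than $q$ proper subspaces cannot cover a vector space over $\F_q$, so we can add a vector outside all these sums. The enlarged kernel still meets each subspace only in zero.

The matrices $P_1,\dots,P_m$ are fixed in advance. In session $t$, each database sends $P_t$ times its raw answer.

{\bf Correctness, privacy and cost.} By the choice of $P_t$, the user recovers all $N$ raw answers of session $t$. It then recovers $\bm W_{\bm\Theta_t}$ by Lemma \ref{lem:basic}(a). Induction on $t$ shows that no error ever occurs.

By Lemma \ref{lem:basic}(b), the queries that $\cT$ receives in the $m$ sessions have the same joint distribution for every value of $(\bm\Pi,\bm W_{[K]})$. Its answers are functions of these queries and the messages. Hence \eqref{eq:privacy} holds.

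Session $t$ downloads $Nr_t=\ell^md_t$ symbols, so $D_t=d_tL$. Letting $q$ grow gives $L\to\infty$. It remains to prove Lemma \ref{lem:rank}.

\subsubsection{Rank Calculation}\label{sec:rank}
Fix $\cJ$, and let $\cR=\F_q[x_k:k\in\cJ]$, graded by degree. Let $\Lambda^b$ be the vector space with basis $\{e_\cA:\cA\subseteq\cJ,\ |\cA|=b\}$. All tensor products are over $\F_q$. The Koszul complex of a finitely generated graded $\cR$-module $\cE$ has the terms $\cE\otimes\Lambda^b$ and the differential
\[
\partial(z\otimes e_\cB)=\sum_{k\in\cB}\sgn(k,\cB)\,x_kz\otimes e_{\cB\setminus\{k\}}.
\]
We give each $e_\cA$ degree zero, so $\partial$ raises degrees by one. Let $\sH_i(\cE)$ be the homology at $\cE\otimes\Lambda^i$, and put
\[
\beta_i(\cE)=\dim\sH_i(\cE),\qquad f_\cE(u)=\sum_i\beta_i(\cE)\,u^i.
\]
We use two standard facts \cite[Chapter 17]{Eisenbud}. First, every $x_k$ annihilates $\sH_i(\cE)$. Second, a short exact sequence of modules induces a long exact sequence in homology. With our grading, its connecting maps raise degrees by one.

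Call $\cE$ \emph{linear} if it is generated in degree zero and every $\sH_i(\cE)$ lies in degree zero. Define
\[
\cC_b(\cE)=(\cE\otimes\Lambda^b)\big/\,\partial(\cE\otimes\Lambda^{b+1}).
\]
The linearity assertion of the next lemma is a special case of known bounds on the regularity of tensor products \cite{EHU,Caviglia}. We give a direct proof, which also provides the dimensions.

\begin{lemma}\label{lem:koszul}
If $\cE$ is linear, then every $\cC_b(\cE)$ is linear, and
\begin{equation}\label{eq:koszul}
(y-u)\sum_{b=0}^jy^bf_{\cC_b(\cE)}(u)=y(1+y)^jf_\cE(u)-u(1+u)^jf_\cE(y).
\end{equation}
\end{lemma}

\begin{proof}
Write $\cC_b=\cC_b(\cE)$ and $\cI_b=\partial(\cE\otimes\Lambda^{b+1})$. Each $\cC_b$ is generated in degree zero. We use descending induction on $b$, starting from $\cC_{j+1}=0$. Suppose that $\cC_{b+1}$ is linear.

The differential maps $\cC_{b+1}$ onto $\cI_b$ with kernel $\sH_{b+1}(\cE)$. This kernel lies in degree zero and is annihilated by all $x_k$. Take a linear projection of the degree-zero part of $\cC_{b+1}$ onto the kernel, and extend it by zero in positive degrees. The result is a module homomorphism, so the kernel is a direct summand of $\cC_{b+1}$. The other summand is $\cI_b$ with its degrees lowered by one. It follows that every $\sH_i(\cI_b)$ lies in degree one. A module annihilated by all $x_k$ has zero Koszul differential, so we also obtain
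\begin{equation}\label{eq:split}
f_{\cC_{b+1}}(u)=\beta_{b+1}(\cE)(1+u)^j+f_{\cI_b}(u).
\end{equation}

The sequence $0\to\cI_b\to\cE\otimes\Lambda^b\to\cC_b\to0$ induces the exact sequence
\[
\sH_i(\cI_b)\to\sH_i(\cE\otimes\Lambda^b)\to\sH_i(\cC_b)\to\sH_{i-1}(\cI_b)\to\sH_{i-1}(\cE\otimes\Lambda^b).
\]
The first and last maps preserve degrees. Their sources lie in degree one and their targets in degree zero, so they vanish. The third map raises degrees by one. Therefore $\sH_i(\cC_b)$ lies in degree zero, and $\cC_b$ is linear. Counting dimensions and using \eqref{eq:split},
\[
f_{\cC_b}(u)=\binom jbf_\cE(u)+uf_{\cC_{b+1}}(u)-u\,\beta_{b+1}(\cE)(1+u)^j.
\]
Multiply by $y^{b+1}$ and sum over $0\le b\le j$. Since $\cC_0=\sH_0(\cE)$, we have $f_{\cC_0}(u)=\beta_0(\cE)(1+u)^j$, and the sum rearranges to \eqref{eq:koszul}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
{\it Step 1: Raw answers as relations.} Let $Z$ be the space of row vectors of length $\ell$ over $\F_q$. Identify the linear forms in $W_\cJ$ with the degree-one part of $\cR\otimes Z^{\otimes m}$, where $x_k\otimes z$ stands for $z$ applied to $W_k$. Let $z^s_{n,\cA,i}\in Z$ be row $i$ of $Q_{n,\cA}$ in session $s$. For $s\le t$, consider the elements
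\begin{equation}\label{eq:rel}
\sum_{k\in\cB\cap\cJ}\sgn(k,\cB)\;x_k\otimes z'\otimes z^s_{n,\cB\setminus\{k\},i}\otimes z''
\end{equation}
of $\cR\otimes Z^{\otimes t}$, where $n\in\cT$, $\emptyset\ne\cB\subseteq[K]$, $i\in[\mu_{|\cB|-1}]$, $z'\in Z^{\otimes(s-1)}$ and $z''\in Z^{\otimes(t-s)}$. Their span, tensored with $Z^{\otimes(m-t)}$, is the span of the raw answers of $\cT$ in sessions $1,\dots,t$.

Let $\cE_t$ be the quotient of $\cR\otimes Z^{\otimes t}$ by the submodule that these elements generate. Then $\cE_0=\cR$, and $\cE_t$ is the quotient of $\cE_{t-1}\otimes Z$ by the relations of session $t$.

{\it Step 2: The effect of one session.} Consider the rows $z^t_{n,\cA,i}$ with $n\in\cT$ and $\cJ\not\subseteq\cA$. Divide them into groups according to $n$, $i$, $\cA\setminus\cJ$ and $b=|\cA\cap\cJ|$, and call $b\in\{0,\dots,j-1\}$ the type of the group. These rows are independent by Lemma \ref{lem:basic}(b). We may therefore identify the span of a group of type $b$ with $\Lambda^b$ through
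\[
z^t_{n,\cA,i}\longleftrightarrow\eta(\cA)\,e_{\cA\cap\cJ},\qquad
\eta(\cA)=(-1)^{|\{(k,k'):\ k\in\cA\cap\cJ,\ k'\in\cA\setminus\cJ,\ k'<k\}|}.
\]
For $k\in\cB\cap\cJ$ we have $\sgn(k,\cB)\,\eta(\cB\setminus\{k\})=\eta(\cB)\sgn(k,\cB\cap\cJ)$. Hence each nonzero relation \eqref{eq:rel} of session $t$ involves a single group, where it equals $\eta(\cB)\,\partial(z'\otimes e_{\cB\cap\cJ})$. The elements $z'$ generate $\cE_{t-1}$, so a group of type $b$ contributes the direct summand $\cC_b(\cE_{t-1})$ to $\cE_t$.

Put $\kappa_b=\ell(1-\rho)^b\rho^{j-b}$. The number of groups of type $b$ that belong to any one database is
\[
\sum_{a=0}^{K-j}\binom{K-j}{a}\mu_{a+b}=(N-T)^bT^{j-1-b}N^{K-j}=\frac{\kappa_b}{T}.
\]
A complement in $Z$ to the span of all groups has dimension $\ell-\sum_{b<j}\binom jb\kappa_b=\kappa_j$. No relation of session $t$ involves it, so it contributes $\kappa_j$ copies of $\cE_{t-1}=\cC_j(\cE_{t-1})$. Thus
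\begin{equation}\label{eq:step}
\cE_t\cong\bigoplus_{b=0}^j\cC_b(\cE_{t-1})^{\oplus\kappa_b}.
\end{equation}
Moreover, the session-$t$ relations of the $T$ databases lie in different direct summands of $\cE_{t-1}\otimes Z$, and each database has the same number of groups of each type. Modulo the earlier sessions, the raw answer of each database therefore has exactly $1/T$ of the rank that session $t$ adds.

{\it Step 3: Counting.} The Koszul complex of $\cR$ has homology $\F_q$ at $i=0$ and is exact elsewhere. Thus $\cE_0$ is linear and $f_{\cE_0}=1$. By \eqref{eq:step} and Lemma \ref{lem:koszul}, every $\cE_t$ is linear. Set $y=(1-\rho)/\rho$, so that $\kappa_b=\ell\rho^jy^b$ and $1+y=1/\rho$. Then \eqref{eq:koszul} says that $f_{\cE_t}=\ell\,\Omega f_{\cE_{t-1}}$, where $\Omega$ is the linear operator
\[
(\Omega f)(u)=\frac{yf(u)-u\rho^j(1+u)^jf(y)}{y-u}.
\]
With $v=1+u$ and $0\le a\le j$,
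\[
\Omega v^a=\frac{(1-\rho)v^a-(v-1)\rho^{j-a+1}v^j}{1-\rho v}
=\sum_{i=0}^{j-a-1}(1-\rho)\rho^iv^{a+i}+\rho^{j-a}v^j
=\E\big[v^{\min(j,a+\bm F_1)}\big].
\]
Since $\bm F_t$ is a sum of $t$ independent copies of $\bm F_1$, induction gives
\[
f_{\cE_t}(u)=\ell^t\,\E\big[(1+u)^{\min(j,\bm F_t)}\big].
\]
The coefficient of $u$ is $\beta_1(\cE_t)=\ell^tg_t(j)$.

Because $\cE_t$ is linear, $\sH_1(\cE_t)$ is the kernel of $\partial$ on the degree-zero space $Z^{\otimes t}\otimes\Lambda^1$. This kernel is exactly the span of the relations \eqref{eq:rel}. The raw answers of $\cT$ in sessions $1,\dots,t$ therefore have rank $\ell^{m-t}\beta_1(\cE_t)=\ell^mg_t(j)$. Session $t$ adds rank $\ell^m(g_t(j)-g_{t-1}(j))$, and Step 2 assigns $1/T$ of it to database $n$.
\end{proof}

\subsection{Converse}
Consider any correct and private scheme. Let $\bm J_j=\{\bm\Theta_{m-j+1},\dots,\bm\Theta_m\}$ be the set of the last $j$ requests. Define
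\begin{align*}
G_t(j)&=\frac1L\,I\big(\bm W_{\bm J_j};\bm Y_t\,\big|\,\bm W_{\overline{\bm J_j}},\bm\Pi\big),&&t,j\ge0,\ t+j\le m,\\
\widetilde G_t(j)&=\frac1L\avg_\cT I\big(\bm W_{\bm J_j};\bm V_{t,\cT}\,\big|\,\bm W_{\overline{\bm J_j}},\bm\Pi\big),&&0\le t,j\le m,\\
\sigma_t(j)&=G_t(j)-\widetilde G_t(j),&&t,j\ge0,\ t+j\le m.
\end{align*}
Thus $G_t(j)$ measures what the user has learned about $j$ messages that it has not yet requested, and $\sigma_t(j)$ is the part that does not appear in the records of a colluding set. All three quantities vanish when $t=0$ or $j=0$.

\begin{lemma}\label{lem:conv}
For every $t\in[m]$,
\begin{equation}\label{eq:cum}
(D_1+\cdots+D_t)/L\ge t+G_t(m-t)-t\varepsilon.
\end{equation}
For $t,j\ge1$ with $t+j\le m$,
\begin{align}
\sigma_t(j)&\ge\sigma_t(j-1),\label{eq:mono}\\
G_t(j)&\ge\rho+\rho\,G_t(j-1)+(1-\rho)\,G_{t-1}(j)+\sigma_t(j)-\sigma_{t-1}(j)-\varepsilon.\label{eq:Grec}
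\end{align}
\end{lemma}

\begin{proof}
The record $\bm V_{t,\cT}$ is a function of $(\bm Y_t,\bm W_{\bm S},\bm\Pi)$, and $\bm S$ is disjoint from $\bm J_j$. Hence
\[
L\sigma_t(j)=\avg_\cT I\big(\bm W_{\bm J_j};\bm Y_t\,\big|\,\bm V_{t,\cT},\bm W_{\overline{\bm J_j}},\bm\Pi\big).
\]
By the chain rule this equals $L\sigma_t(j-1)+\avg_\cT I(\bm W_{\bm\Theta_{m-j+1}};\bm Y_t\mid\bm V_{t,\cT},\bm W_{\overline{\bm J_j}},\bm\Pi)$, which proves \eqref{eq:mono}.

Now let $t\in[m]$ and $1\le j\le m-t+1$. Put $\bm J=\{\bm\Theta_t\}\cup\bm J_{j-1}$ and $\bm Z=(\bm W_{\overline{\bm J}},\bm\Pi)$. Let $\bm A^t$ denote all answers in session $t$. We bound $H(\bm A^t\mid\bm Y_{t-1},\bm Z)$ from both sides.

{\it Lower bound.} By the chain rule, the independence of the messages and \eqref{eq:correct},
\[
I(\bm W_{\bm J};\bm Y_t\mid\bm Z)=I(\bm W_{\bm\Theta_t};\bm Y_t\mid\bm Z)+LG_t(j-1)\ge L\big(1-\varepsilon+G_t(j-1)\big).
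\]
Because the scheme is online, $\bm Y_{t-1}$ depends on $\bm\Pi$ only through $(\bm S,\bm\Theta_1,\dots,\bm\Theta_{t-1})$. Given these variables, both $\bm J$ and $\bm J_j$ are uniform among the $j$-element sets of remaining indices. Therefore $I(\bm W_{\bm J};\bm Y_{t-1}\mid\bm Z)=LG_{t-1}(j)$. The answers $\bm A^t$ are a function of $(\bm Y_{t-1},\bm Z,\bm W_{\bm J})$, so subtraction gives
\begin{equation}\label{eq:low}
H(\bm A^t\mid\bm Y_{t-1},\bm Z)\ge L\big(1-\varepsilon+G_t(j-1)-G_{t-1}(j)\big).
\end{equation}

{\it Upper bounds.} Let $\bm Q_n^i$ and $\bm A_n^i$ be the query and answer of database $n$ in round $i$ of session $t$. Let $\bm Y^i$ and $\bm V^i_\cT$ be the records of the user and of $\cT$ just before that round. Then
\[
H(\bm A^t\mid\bm Y_{t-1},\bm Z)=\sum_iH(\bm A^i_{[N]}\mid\bm Y^i,\bm Z).
\]
The pair $(\bm Y^i,\bm Z)$ determines the queries of round $i$, and hence the lengths of the answers. The sum is therefore at most $D_t$. With $j=m-t+1$, inequality \eqref{eq:low} becomes
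\[
D_t/L\ge1-\varepsilon+G_t(m-t)-G_{t-1}(m-t+1).
\]
Summing over the sessions proves \eqref{eq:cum}.

The same pair determines $\bm V_\cT^i$. Hence, for general $j$,
\begin{align}
\rho\sum_iH(\bm A^i_{[N]}\mid\bm Y^i,\bm Z)
&\le\avg_\cT\sum_iH(\bm A^i_\cT\mid\bm Y^i,\bm Z)\label{eq:u1}\\
&\le\avg_\cT\sum_iH(\bm A^i_\cT\mid\bm V^i_\cT,\bm Q^i_\cT,\bm Z)\notag\\
&=\avg_\cT\sum_iI(\bm W_{\bm J};\bm A^i_\cT\mid\bm V^i_\cT,\bm Q^i_\cT,\bm Z)\label{eq:u2}\\
&\le\avg_\cT\big[I(\bm W_{\bm J};\bm V_{t,\cT}\mid\bm Z)-I(\bm W_{\bm J};\bm V_{t-1,\cT}\mid\bm Z)\big]\label{eq:u3}\\
&=L\big(\widetilde G_t(j)-\widetilde G_{t-1}(j)\big).\label{eq:u4}
\end{align}
Here \eqref{eq:u1} is Han's inequality. Equality \eqref{eq:u2} holds because an answer is determined by the messages and the queries received so far. Inequality \eqref{eq:u3} follows from the chain rule, since the terms contributed by the queries are nonnegative. Equality \eqref{eq:u4} uses privacy: by \eqref{eq:privacy}, the pair $(\bm W_{[K]},\bm V_{m,\cT})$ is independent of $\bm\Pi$, while $\bm J$ and $\bm J_j$ are functions of $\bm\Pi$ with the same distribution.

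Combining \eqref{eq:low} and \eqref{eq:u4} yields
\[
\widetilde G_t(j)-\widetilde G_{t-1}(j)\ge\rho\big(1-\varepsilon+G_t(j-1)-G_{t-1}(j)\big).
\]
For $t+j\le m$, substituting $\widetilde G=G-\sigma$ gives \eqref{eq:Grec}.
\end{proof}

Apart from $\varepsilon$ and the terms in $\sigma$, inequality \eqref{eq:Grec} is the recursion \eqref{eq:grec}. The negative term $-\sigma_{t-1}(j)$ reflects a real effect, which the example after Theorem \ref{thm:2} exploits: information obtained earlier from other databases can make a later session cheaper. We must show that its earlier cost outweighs this saving.

\subsubsection{Converse for $(K,M,N,T)=(3,0,2,1)$}
Write $\sigma=\sigma_1(1)$ and ignore $\varepsilon$. By \eqref{eq:mono}, we have $\sigma_1(2)\ge\sigma\ge0$ and $\sigma_2(1)\ge0$. Then \eqref{eq:Grec} gives
\begin{align*}
G_1(1)&\ge\tfrac12+\sigma,\\
G_1(2)&\ge\tfrac12+\tfrac12G_1(1)+\sigma\ge\tfrac34+\tfrac32\sigma,\\
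G_2(1)&\ge\tfrac12+\tfrac12G_1(1)-\sigma\ge\tfrac34-\tfrac12\sigma.
\end{align*}
By \eqref{eq:cum}, $D_1/L\ge\frac74+\frac32\sigma$ and $(D_1+D_2)/L\ge\frac{11}4-\frac12\sigma$. A first session of cost $7/4$ thus forces $\sigma=0$, and the second session then costs at least $1$.

\subsubsection{Converse for Arbitrary $(K,M,N,T)$}
We prove a weighted inequality that serves for both theorems.

\begin{lemma}\label{lem:weighted}
Let $p_1,\dots,p_m$ be nonnegative numbers that satisfy \eqref{eq:cond}. Every achievable cost vector satisfies
\begin{equation}\label{eq:weighted}
\sum_{t=1}^mp_t\,(\Delta_1+\cdots+\Delta_t)\ge\sum_{t=1}^mp_t\,(d_1+\cdots+d_t).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
\phi_t(j)=(1-\rho)\big(G_t(j)-g_t(j)\big)-\sigma_t(j),\qquad\xi_t(j)=\sigma_t(j)-\sigma_t(j-1).
\]
Then $\phi_t(j)=0$ when $t=0$ or $j=0$, and $\xi_t(j)\ge0$ by \eqref{eq:mono}. Subtract \eqref{eq:grec} from \eqref{eq:Grec}, multiply by $1-\rho$, and rearrange. For $t,j\ge1$ with $t+j\le m$, the result is
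\begin{equation}\label{eq:phi}
\phi_t(j)\ge\rho\,\phi_t(j-1)+(1-\rho)\,\phi_{t-1}(j)-\rho\,\xi_t(j)-\varepsilon.
\end{equation}

Consider a walk that starts at $(t,m-t)$ and stops when a coordinate reaches zero. Each step decreases the first coordinate by one with probability $1-\rho$, and otherwise decreases the second by one. For $1\le s\le t$ and $1\le j\le m-t$, the walk visits $(s,j)$ with probability
\[
\omega_t(s,j)=\binom{m-s-j}{t-s}(1-\rho)^{t-s}\rho^{m-t-j}.
\]
It takes at most $m$ steps, so iterating \eqref{eq:phi} gives
\[
\phi_t(m-t)\ge-\rho\sum_{s=1}^t\sum_{j=1}^{m-t}\omega_t(s,j)\,\xi_s(j)-m\varepsilon.
\]
Add $\sigma_t(m-t)=\sum_{j=1}^{m-t}\xi_t(j)$ to both sides, multiply by $p_t$, and sum over $t$. This yields
\begin{equation}\label{eq:final}
(1-\rho)\sum_{t=1}^mp_t\big(G_t(m-t)-g_t(m-t)\big)
\ge\sum_{\substack{s,j\ge1\\s+j\le m}}\xi_s(j)\Big[p_s-\rho\sum_{t=s}^{m-j}p_t\,\omega_t(s,j)\Big]-m\varepsilon\sum_{t=1}^mp_t.
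\end{equation}
By the binomial theorem, $\sum_{t=s}^{m-j}\omega_t(s,j)=1$. By \eqref{eq:cond}, $\rho p_t\le p_s$ for $s\le t\le m-1$. Every bracket in \eqref{eq:final} is therefore nonnegative. Apply \eqref{eq:cum} and \eqref{eq:dsum}, and let $L\to\infty$, to obtain \eqref{eq:weighted}.
\end{proof}

Fix $t\in[m]$, and take $p_s=1$ for $s\le t$ and $p_s=0$ for $s>t$. These weights satisfy \eqref{eq:cond}, and \eqref{eq:weighted} becomes \eqref{eq:prefix}. If $\Delta_s=d_s$ for all $s<t$, then \eqref{eq:prefix} gives $\Delta_t\ge d_t$. Since $(d_1,\dots,d_m)$ is achievable, induction gives $\Delta_t^*=d_t$ for every $t$. This proves Theorem \ref{thm:1}.

\section{Proof of Theorem \ref{thm:2}}\label{sec:proof2}
\subsection{Achievability}
Run the scheme of Theorem \ref{thm:1} until the user stops. Its expected download, in message lengths, is
\begin{equation}\label{eq:expected}
\sum_{t=1}^mp_t\,(d_1+\cdots+d_t)=\sum_{t=1}^m\frac{\Pr(\bm\tau\ge t)\Pr(\bm B\ge t)}{1-\rho}=\frac{\E[\min(\bm\tau,\bm B)]}{1-\rho}.
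\end{equation}
Thus the rate \eqref{eq:cap} is achievable, whether or not \eqref{eq:cond} holds.

\subsection{Converse}
Under \eqref{eq:cond}, Lemma \ref{lem:weighted} shows that the denominator in \eqref{eq:Cp} is at least \eqref{eq:expected} for every achievable cost vector. This proves \eqref{eq:cap}.

Finally, suppose that $\Pr(\bm\tau\ge t)=\lambda^{t-1}$. Then $p_t=(1-\lambda)\lambda^{t-1}$ for $t<m$, so \eqref{eq:cond} holds, and $\E[\bm\tau]=1/\Psi(\lambda,m)$. Put $\tilde\rho=\lambda+(1-\lambda)\rho$. We have $\E[\lambda^{\bm B}]=\tilde\rho^{\,m}$ and $1-\tilde\rho=(1-\lambda)(1-\rho)$. For $\lambda<1$, the expected download \eqref{eq:expected} therefore equals
\[
\frac{1-\E[\lambda^{\bm B}]}{(1-\lambda)(1-\rho)}=\frac{1-\tilde\rho^{\,m}}{1-\tilde\rho}=\frac1{\Psi(\tilde\rho,m)}.
\]
For $\lambda=1$ it equals $m=1/\Psi(1,m)$. This proves \eqref{eq:geo}.

\section{Conclusion}\label{sec:conclusion}
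We determined the capacity of every request in online TPIR-PSI, given that the earlier requests are served at capacity. The result of Chen, Wang and Jafar is the first term of this sequence. Each later term is strictly larger than the rate obtained by applying their result again. One linear scheme attains the whole sequence, and it also minimizes the expected total download whenever the number of requests satisfies \eqref{eq:cond}. The capacity for other distributions, including a fixed number of requests strictly between $1$ and $K-M$, remains open. So do the effect of a limit on the user's memory and the smallest message size that attains the optimal costs.

\end{document}
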